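\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}

\title{Doubly robust matching at the root-$N$ rate for means and distributions under high dimensional confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antonelli, Cefalu, Palmer and Agniel matched on lasso estimates of the propensity and prognostic scores. With $N$ units, $P$ covariates and one correct score model, they obtained the rate $\sqrt{\log P/N}$ for the average treatment effect. We keep the form of their estimator, which has no regression adjustment, and change how the matches are chosen. The new estimator is root-$N$ consistent and asymptotically normal, with a valid standard error. One score must be a function of an $s$-sparse linear index with $s\log(PN)=o(\sqrt N)$. Its link may be unknown and discontinuous, and both the other score and the covariate distribution are arbitrary. The same matches recover the entire distribution of each potential outcome, uniformly at the root-$N$ rate and with a centered Gaussian approximation. A lower bound shows that the order of the sparsity condition cannot be improved.
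\end{abstract}

\section{Introduction}

Matching is used in observational studies to construct a data set that can be analyzed like an experiment. The same matched sample serves for means, quantiles and tail probabilities. When there are more covariates than units, matching must rely on estimated summaries of the covariates, and errors in these summaries leave residual confounding.

The usual summaries are the propensity score (Rosenbaum and Rubin, 1983) and the prognostic score (Hansen, 2008). Following Leacy and Stuart (2014), Antonelli et al.\ (2018) matched on both, and estimated them with the lasso. Their Theorem 2 gives the rate $\sqrt{\log P/N}$ for the average treatment effect when either model is correct. It assumes known links, a bounded number of nonzero coefficients in both working models, design conditions for the lasso, and no effect modification. They left the limiting distribution and the variance open.

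Root-$N$ theory for matching has mostly concerned a fixed number of covariates (Abadie and Imbens, 2016; Wang and Zubizarreta, 2019; Lin et al., 2023). The closest such work is that of Yang and Zhang (2020), who studied double score matching for average and quantile effects, with parametric scores and a regression correction. Cheng et al.\ (2020) smoothed over two indices, and allowed an incorrect link when the covariates are elliptical.

More is known in high dimensions about weighting combined with regression. Belloni et al.\ (2017) estimated whole distributions when both models are approximately sparse. For the mean, Tan (2020) allowed one wrong model with a sparse limit. Athey et al.\ (2018) needed only a sparse linear outcome model, and Wang and Shah (2020) only a sparse logistic propensity score. Liu et al.\ (2023) combined these guarantees. Their estimator is root-$N$ normal if either function is a generalized linear model with a known smooth link and $s=o(\sqrt N/\log P)$. Gu et al.\ (2026) and Gu (2026), working mainly in the partial linear model, developed corrections for general function classes that leave only the square of the stochastic error. The threshold $\sqrt N/\log P$ for a single mean is therefore not new. In these methods, however, the correction is built for one outcome regression. It does not yield one reweighted sample that is valid for the whole outcome distribution.

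This paper constructs such a sample by matching. We improve the rate of Antonelli et al.\ to $N^{-1/2}$ and supply the missing distribution theory, with unknown links and arbitrary designs. The same matches estimate both counterfactual distribution functions uniformly at that rate. We know of no earlier result of this kind in high dimensions with one score arbitrary, for matching or for any other estimator. The difficulty is that one set of weights must remove a whole curve of biases. Our main tool is a projection onto an enlarged symmetric set of possible bias curves, whose residual is nearly unbiased although it is nonlinear in the data.

\section{Methodology and asymptotic results}

\subsection{Notation and framework}

We observe $N$ independent copies of $(Y,W,X)$, with $W\in\{0,1\}$ and $X\in\mathbb R^P$, $P\ge2$. Their law may change with $N$. Let $F_w$ be the distribution function of the potential outcome $Y(w)$, and put
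\[
\tau=E[Y(1)-Y(0)],\quad \varphi(X)=\Pr(W=1\mid X),\quad \Psi_w(X)=E[Y(w)\mid X],\quad \varepsilon=Y-\Psi_W(X).
\]

\noindent\textit{Assumption A:} The stable unit treatment value assumption and strong ignorability hold. For a known constant $L\ge5$,
\[
1/L\le\varphi\le1-1/L,\qquad |\Psi_w|\le L,\qquad E[e^{\varepsilon^2/L^2}\mid X,W]\le2,\qquad E\varepsilon^2\ge1/L .
\]

For $1\le s\le P$, our working model for each score is
\[
\cF_s(L)=\{x\mapsto f(x'\gamma):\ \|\gamma\|_0\le s,\ \sup|f|\le L,\ f\text{ has total variation at most }L\}.
\]
Every monotone link bounded by $L/2$ is allowed. To recover distributions through the prognostic score, we need $\Psi_w$ to be a prognostic score in the sense of Hansen (2008), in the following Lipschitz form:
\begin{equation}\label{prog}
|\Pr\{Y(w)\le y\mid X=x\}-\Pr\{Y(w)\le y\mid X=x'\}|\le L|\Psi_w(x)-\Psi_w(x')|\quad\text{for all }w,y,x,x'.
\end{equation}
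This holds for binary outcomes, and for location models with error density at most $L$. It is not needed for inference on $\tau$, or when the propensity model is correct.

\subsection{Definition of the matching estimator}

Each unit $i$ receives a list $\mathcal J_M(i)$ of $M\ge1$ units from the other arm, with repeats allowed. As in Antonelli et al.\ (2018), the estimator is
\[
\widehat\tau=\operatorname*{ave}_i\ (2W_i-1)\Big(Y_i-\frac1M\sum_{j\in\mathcal J_M(i)}Y_j\Big),
\]
where the average runs over the matched units. Likewise, $\widehat F_w(y)$ averages $1\{Y_i\le y\}$ when $W_i=w$ and $M^{-1}\sum_{j\in\mathcal J_M(i)}1\{Y_j\le y\}$ otherwise.

Choose an integer $G\to\infty$ with $G\le\log N$, which may grow arbitrarily slowly. Choose a tolerance $\eta\to0$ with $\eta\ge(GN)^{-1/2}$. Put
\[
n=\lfloor N/(G+1)\rfloor,\qquad b=\lceil n^{2/5}\rceil,\qquad r^2=\eta/G^{10},\qquad \lambda=Gr^2,\qquad \Lambda=G^5 .
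\]

\textit{Step 1 (training).} Form a training sample and $G$ batches, each of size $n$. Only the batches are matched. On the training sample, fit scores $\widehat\varphi,\widehat\Psi_0,\widehat\Psi_1$ with values in $[-L,L]$.

Let $J=2^K\in[n^{3/5},2n^{3/5})$. For each arm, let $y_1<\dots<y_{J-1}$ be the empirical $j/J$ quantiles of its training outcomes, and let $y_J=\infty$. We break ties by attaching an independent uniform variable to every outcome and ordering lexicographically. Define $Y^t$ for $t\in\{\star,1,\dots,J\}$ by $Y^\star=Y$ and $Y^j=1\{Y\le y_j\}$. For a vector $z=(z^t)$, with $z^0=0$, define the norm
\begin{equation}\label{norm}
\tn z^4=(z^\star)^4+\sum_{k=0}^K2^{k/2}\sum_{l=1}^{2^k}\big(z^{lJ/2^k}-z^{(l-1)J/2^k}\big)^4 .
\end{equation}
We call the differences in the inner sum the increments of level $k$.

The remaining steps are run in each batch and for each arm $w$. They find matches in arm $w$ for the units of the other arm.

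\textit{Step 2 (cells).} Order the points $(\widehat\varphi(X_i),\widehat\Psi_w(X_i))$ along a Hilbert curve through $[-L,L]^2$. Cut this list into consecutive cells $c$ with sizes between $b$ and $2b$. For $u\in\mathbb R^n$, let $\widetilde u$ be $u$ minus its cell means, and write $\|u\|^2=n^{-1}\sum u_i^2$ and $\|u\|_1=n^{-1}\sum|u_i|$. The curve is H\"older continuous of order $1/2$, so the squared diameters of the cells have a bounded sum. Hence
\begin{equation}\label{cells}
\|\widetilde u\|^2=O(b/n)=O(n^{-3/5})\qquad\text{for }u=\widehat\varphi\text{ and }u=\widehat\Psi_w .
\end{equation}

Next choose sets $\cH^\varphi$ and $\cH^\Psi$ that describe how the true scores might vary within cells. They are compact, convex, symmetric sets of vectors with zero cell means, and depend only on the training sample and the batch covariates. For independent standard normal $g_i$ and a constant $C_0$, each must satisfy
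\begin{equation}\label{width}
\sup_{h\in\cH}\|h\|\le r,\qquad E_g\sup_{h\in\cH}\frac1n\sum_ig_ih_i\le C_0r^2 .
\end{equation}
Explicit choices are given in Section \ref{sec:main}.

\textit{Step 3 (halves).} Divide the batch in two by independent fair coins. Let $I$ be one half. Steps 4--6 are run for both choices of $I$. Put $I_c=I\cap c$ and $n_c=|I_c|$. Let $D_c$ be the units of arm $w$ in $I_c$, which we call donors, and let $D=\bigcup_cD_c$. Let $D'_c$ be the units of arm $w$ in $c\setminus I$. For $B\in\{I,D,D'\}$ and weights $\omega$ on $D$, define
\[
\Gamma_B(u,v)=\frac1n\sum_cn_c\operatorname{cov}_{B_c}(u,v),\qquad
\Delta_\omega(u)=\frac1n\Big(\sum_{j\in D}\omega_ju_j-\sum_{i\in I}u_i\Big).
\]
Here $\operatorname{cov}_{B_c}$ is the covariance under the uniform law on $B_c$, and $\Delta_\omega(u)$ is the imbalance in $u$. Matching at random within cells corresponds to $\omega^0_j=n_c/|D_c|$.

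\textit{Step 4 (surrogate outcomes).} Find $m^t\in\mathbb R^I$ such that, with $m^0=0$,
\begin{gather}
|m_i^\star|\le L,\qquad 0\le m^1_i\le\dots\le m^J_i\le1,\qquad \frac1n\sum_{i\in I}(m^j_i-m^{j-1}_i)\le\frac{4L}J,\label{shape}\\
|\Gamma_I(h,m^t)-\Gamma_{D'}(h,Y^t)|\le\lambda\qquad\text{for all }h\in\cH^\varphi\text{ and all }t.\label{surr}
\end{gather}
Take $m=0$ if it is a solution, or if there is none.

\textit{Step 5 (tilting).} Put $Z^t=\Delta_{\omega^0}(m^t)$. Choose $a\in\Lambda\cH^\varphi$ and $z$ with $\max_t|z^t|\le\Lambda\lambda$ to minimize
\[
\tn{\big(Z^t-\Gamma_I(a,m^t)-z^t\big)_t}.
\]
Let $\kappa_i$ be $a_i$ truncated at $\pm1/(4L)$, and let $\bar\kappa_c$ be its mean over $D_c$. Set $\omega^1_j=\omega^0_j(1-\kappa_j+\bar\kappa_c)$.

\textit{Step 6 (balancing and matching).} Let $\omega$ be the Euclidean projection of $\omega^1$ onto the weights satisfying
\begin{equation}\label{bal}
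\sum_{j\in D_c}\omega_j=n_c\ \text{ for all }c,\qquad 1\le\omega_j\le2L,\qquad \sup_{h\in\cH^\Psi}|\Delta_\omega(h)|\le\eta .
\end{equation}
Each unit in $I_c\setminus D_c$ draws its $M$ matches independently from $D_c$, with probabilities proportional to $\omega_j-1$.

All choices follow a fixed measurable rule. If some $D_c$ or $D_c'$ is empty, or if \eqref{bal} has no solution, we say that the procedure fails and match arbitrarily. The weights in a half never use the outcomes of that half.

Several of these devices are borrowed. Bartholdi and Platzman (1983) matched along space-filling curves. Step 4 extends the moment matching of Wang and Shah (2020) from means to distributions. Step 6 is approximate balancing, as in Athey et al.\ (2018) and Hirshberg and Wager (2021), and placing it after Step 4 follows Liu et al.\ (2023). The new ingredient is Step 5.

\subsection{Double robustness}

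Say that $\cH$ \emph{captures} a vector $u$ if $\|\widetilde u\|\le r$ and $\|\widetilde u-h\|_1\le r^2$ for some $h\in\cH$. For arm $w$, write $p_i=\Pr(W=w\mid X=X_i)$ and $\mu^t_i=E[Y^t\mid X=X_i,W=w]$. Each condition below is to hold in all batches and both arms simultaneously, with probability tending to one.
\begin{itemize}
\item[(P)] $\cH^\varphi$ captures $\log p$.
\item[(O)] $\cH^\Psi$ captures $\mu^t$ for every $t$.
\item[(O$^\star$)] $\cH^\Psi$ captures $\mu^\star$.
\end{itemize}
Let $\widehat\tau_g$ be the estimate from batch $g$, so that $\widehat\tau$ is the mean of the $\widehat\tau_g$. Put
\begin{equation}\label{se}
\widehat{se}^{\,2}=\frac1{G(G-1)}\sum_{g=1}^G(\widehat\tau_g-\widehat\tau)^2 .
\end{equation}

\noindent{\bfseries Theorem 1:} {\itshape Suppose that Assumption A holds, together with (P) or (O). Then:
\begin{enumerate}
\item[(i)] $|\widehat\tau-\tau|+\max_w\sup_y|\widehat F_w(y)-F_w(y)|=O_p(N^{-1/2}+\eta)$.
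\end{enumerate}
If also $\eta=o(N^{-1/2})$, then:
\begin{enumerate}
\item[(ii)] On an extension of the probability space there are processes $\mathbb G_{0,N},\mathbb G_{1,N}$, jointly centered Gaussian given the training sample, such that
\[
\max_w\sup_y\big|\sqrt N\{\widehat F_w(y)-F_w(y)\}-\mathbb G_{w,N}(y)\big|=o_p(1).
\]
For any $\delta_N\to0$, the increments of $\sqrt N(\widehat F_w-F_w)$ over intervals of $F_w$-probability at most $\delta_N$ are uniformly $o_p(1)$.
\item[(iii)] $(\widehat\tau-\tau)/\widehat{se}\to\mathcal N(0,1)$ in distribution, and $\widehat{se}=O_p(N^{-1/2})$.
\item[(iv)] If both (P) and (O) hold and $M\to\infty$, then $\widehat\tau$ is asymptotically linear with the efficient influence function of Hahn (1998).
\end{enumerate}
Condition (O$^\star$) may replace (O) in (iii) and in the bound on $\widehat\tau$ in (i).}

\medskip
\textit{Sketch Proof of Theorem 1:} Under (O), the constraints \eqref{bal} remove the bias. They can be met because normalized true inverse probability weights satisfy them.

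Under (P), random matching within cells leaves the bias curve $t\mapsto\Gamma_I(\log p,\mu^t)$, which can be much larger than $N^{-1/2}$. The surrogates have nearly the same bias curve, and their imbalance $Z$ is observed. Thus $Z=\beta+S$, where $\beta$ lies in a known symmetric convex set $\cB$ and $S$ is centered noise. Tilting can subtract any curve in $\Lambda\cB$, but this set need not contain $Z$. A residual $R(\beta+S)$ of the size of the noise remains.

Since $\Lambda$ is large, a shift by $\beta$ barely changes this residual. The map $R$ is odd and $S$ is nearly symmetric, so $R(S)$ has nearly zero mean. Averaging over batches then restores normality. The full proof is in Appendix A.

\subsection{Root-$N$ consistency of the matching estimator}\label{sec:main}

Fit $\widehat\varphi$ by least squares of $W$ over $\cF_s(L)$. Fit $\widehat\Psi_w$ by least squares of $Y$ over $\cF_s(L)$ in arm $w$. Take
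\begin{gather}
\cH^\varphi=\cH^\Psi=\operatorname{conv}\{\widetilde f:\ f\in\cF_s(L^2),\ \|\widetilde f\|\le r\},\label{sets}\\
\eta=\max\{(GN)^{-1/2},\ G^{14}s\log(PN)/N\},\label{eta}
\end{gather}
where a function is identified with its values on the batch.

\medskip
\noindent{\bfseries Theorem 2:} {\itshape Suppose that Assumption A holds and $\eta\to0$. Suppose that either $\varphi\in\cF_s(L)$, or $\Psi_0,\Psi_1\in\cF_s(L)$ and \eqref{prog} holds. Then, for every covariate distribution and every $M\ge1$,
\[
|\widehat\tau-\tau|+\max_w\sup_y|\widehat F_w(y)-F_w(y)|=O_p\Big(\frac1{\sqrt N}+G^{14}\,\frac{s\log(PN)}N\Big).
\]
If $G^{14}s\log(PN)=o(\sqrt N)$, the rate is $N^{-1/2}$ and parts (ii) and (iii) of Theorem 1 hold. So does part (iv) if both alternatives hold and $M\to\infty$. The bound on $\widehat\tau$ and part (iii) do not require \eqref{prog}.}

\medskip
A suitable $G$ exists whenever $s\log(PN)=o(\sqrt N)$. For example, $G=\lceil\log\log N\rceil$ works for all $s\log(PN)\le\sqrt N/\log N$. The analyst need not know which model is correct. The wrong model need not have a sparse limit, and the index of the correct model need not be identified.

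Antonelli et al.\ (2018) take $s$ fixed. If $P\to\infty$ and $\log P=o(N)$, our bound is then $o(\sqrt{\log P/N})$ for slowly growing $G$.

Computing with $\cF_s(L)$ requires a search over $(Pn)^{O(s)}$ orderings of the units. With known links one can keep the lasso scores, truncated to $[-L,L]$, and avoid this search. Consider the models $\varphi(x)=\operatorname{expit}(x'\gamma)$ and $\Psi_w(x)=x'\gamma_w$. Put $\ell(u)=\log\operatorname{expit}\{(2w-1)u\}$ for the first and $\ell(u)=u$ for the second, and let $\widehat\gamma$ denote the relevant lasso estimate. In place of \eqref{sets}, use the set of all $\widetilde u$ with $\|\widetilde u\|\le r$ and
\begin{equation}\label{lin}
u_i=\theta\,\ell(X_i'\widehat\gamma)+\ell'(X_i'\widehat\gamma)X_i'v,\qquad|\theta|\le1,\qquad\textstyle\sum_l|v_l|\le r^2\sqrt{n/\log P}.
\end{equation}
Steps 4--6 are then convex programs of size polynomial in $N$ and $P$.

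\medskip
\noindent{\bfseries Corollary 1:} {\itshape Suppose that Assumption A holds, each covariate is bounded by $L$, and $\eta$ in \eqref{eta} tends to zero. Suppose that the logistic model is correct, or both linear models are, and that each correct model satisfies
\[
\textstyle\sum_l|\widehat\gamma_l-\gamma_l|=O_p\big(s\sqrt{\log P/n}\big),\qquad E_X\{X'(\widehat\gamma-\gamma)\}^2=O_p(s\log P/n).
\]
Then Theorem 1 applies to the sets \eqref{lin}, with (P) in the first case and (O$^\star$) in the second.}

\medskip
These are the usual lasso rates under restricted eigenvalue conditions (van de Geer, 2008; Bickel et al., 2009). Theorem 2 and Corollary 1 are proved in Appendix B. The following lower bound is proved in Appendix C.

\medskip
\noindent{\bfseries Theorem 3:} {\itshape Let $P\ge\max(64,s^3)$. For every estimator $\check\tau$ there is a law satisfying Assumption A and \eqref{prog}, with $\varphi,\Psi_0,\Psi_1\in\cF_s(L)$, under which
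\[
\Pr\{|\check\tau-\tau|\ge c_0\min(1,\ s\log P/N)\}\ge1/5 .
\]
Here $c_0>0$ is an absolute constant.}

\medskip
When $P\ge\max(N,s^3)$, the second term in Theorem 2 is therefore optimal apart from the arbitrarily slow factor $G^{14}$. No estimator is uniformly root-$N$ consistent if $s\log P/\sqrt N\to\infty$.

\subsection{Implications for effect modification and quantile effects}

None of these results restricts effect modification. As in Yang and Zhang (2020), each potential outcome is imputed with its own prognostic score, so we never match on more than two scores.

Theorem 2 also covers functionals other than the mean. Integration by parts gives the same rate for $E[u\{Y(w)\}]$, uniformly over functions $u$ of total variation at most one. For quantiles, assume the root-$N$ regime. Let $F_w$ have a density $f_w$ that is Lipschitz and bounded below in a fixed neighborhood of its $\alpha$-quantile $q$, with constants free of $N$. By Theorem 1(ii), uniformly for bounded $x$,
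\[
\widehat F_w(q+x/\sqrt N)=\widehat F_w(q)+xf_w(q)/\sqrt N+o_p(N^{-1/2}).
\]
Since $\widehat F_w$ is monotone, its $\alpha$-quantile satisfies $\widehat q-q=-\{\widehat F_w(q)-\alpha\}/f_w(q)+o_p(N^{-1/2})$. Quantile treatment effects computed from the matched sample are thus root-$N$ consistent and have a centered Gaussian approximation given the training sample.

\subsection{Estimation of standard errors}

The standard error \eqref{se} is the batch estimator studied, for example, by Ibragimov and M\"uller (2010). The same formula applies whichever model is correct, and it includes the variation caused by drawing the matches. The variance of $\widehat\tau$ need not converge, since nothing is assumed about the wrong score. Because the law may change with $N$, the coverage of $\widehat\tau\pm1.96\,\widehat{se}$ tends to $95\%$ uniformly over the root-$N$ regime of Theorem 2.

\section{Discussion}

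We have shown that one matched sample can recover both potential outcome distributions at the rate of a randomized experiment, when only one of two high dimensional score models is correct. Neither a regression adjustment nor a known link is needed.

Our results concern the rule of Section 2.2, and we make no root-$N$ claim for nearest neighbor matching on lasso scores. We assume strict positivity, bounded regression functions, sub-Gaussian errors, and known upper bounds $L$ and $s$. The version with unknown links takes time exponential in $s$. Finally, the powers of $G$ were chosen to simplify the proofs. We have not studied finite sample performance, which will require less conservative tuning.

\appendix

\section{Proof of Theorem 1}

Throughout, $N$ is large and $C$ denotes constants depending only on $L$ and $C_0$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $C\exp\{-(\log n)^2/C\}$. Polynomially many such events hold together, so these bounds are uniform over batches, arms, halves, cells and $t$. Since $r^2\ge C^{-1}G^{-11}n^{-1/2}$,
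\begin{equation}\label{small}
rn^{-1/2}\log n+r/b+n^{-3/5}(\log n)^3=o(r^2).
\end{equation}

We use Talagrand's comparison inequality in the following form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $T(h)$ be centered and linear in $h$, with sub-Gaussian norm at most $C\|h\|/\sqrt n$. If $\cH$ is symmetric and satisfies \eqref{width}, then $\sup_\cH|T|\le C(r^2+xr/\sqrt n)$ with probability at least $1-2e^{-x^2}$. Taking $x=\log n$ gives
\begin{equation}\label{tal}
\sup_{h\in\cH}|T(h)|\le Cr^2\quad\text{w.o.p.}
\end{equation}

With probability tending to one, each of the $J$ grid intervals contains at least $n^{2/5}/C$ training outcomes. By the Chernoff bound for uniform spacings, each then has probability between $1/(2J)$ and $2/J$ under the law of $Y$ given $W=w$. By positivity,
\begin{equation}\label{grid}
\text{each grid interval has probability in }[1/(2LJ),\ 2L/J]\text{ under the law of }Y(w).
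\end{equation}
We condition on a training sample with this property. By Bernstein's inequality, $\mu=(\mu^t)$ then satisfies \eqref{shape} w.o.p.

Fix a batch, an arm and a half. Until the proof of \#3, we also condition on the batch covariates. Put
\[
A_i=1\{W_i=w\},\qquad \xi_i=1\{i\in I\},\qquad o_i=(1-p_i)/p_i,\qquad \varepsilon^t_i=Y^t_i-\mu^t_i .
\]
By Hoeffding's inequality, the cell averages of $\xi$, $\xi A$, $(1-\xi)A$ and $\xi Ao$ are w.o.p.\ within $Cb^{-1/2}\log n$ of their means, which are at least $1/C$. On this event $n_c\ge b/4$, and $n_c/|D_c|$ and $n_c/|D'_c|$ are within $o(1)$ of $[L/(L-1),L]$. Ratios with these averages as denominators may also be replaced by bounded smooth functions without changing their values.

Let $\cE$ be generated by the training sample, the batch covariates, the coins, and the treatments and outcomes in the other half. The surrogates $m^t$ are $\cE$-measurable. For $u\in\mathbb R^I$, define
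\[
u^*_c=\frac{\sum_{I_c}p_iu_i}{\sum_{I_c}p_i},\qquad S(u)=\frac1n\sum_c\sum_{i\in I_c}\frac{A_i-p_i}{p_i}(u_i-u^*_c).
\]
We first establish four results.

\medskip
{\bf Result 1:} Let $(B_i,V_i)$ be independent and bounded, with $B_i$ scalar and $V_i$ of fixed dimension. Let $\phi$ be bounded with two bounded derivatives, and let $\bar V_c$ denote a cell mean. If $\cH$ is symmetric and satisfies \eqref{width}, then w.o.p.
\[
\sup_{h\in\cH}\Big|\frac1n\sum_c\sum_{i\in c}h_i\{B_i\phi(\bar V_c)-EB_i\,\phi(E\bar V_c)\}\Big|\le Cr^2 .
\]

Proof: Changing unit $i\in c$ changes the normalized sum by at most $Cn^{-1}(|h_i|+|c|^{-1}\sum_{l\in c}|h_l|)$. The squares of these bounds add up to at most $C\|h\|^2/n$. McDiarmid's inequality and \eqref{tal} therefore control the deviation from the mean.

For the mean, replacing $V_i$ by an independent copy shows that $|\operatorname{Cov}\{B_i,\phi(\bar V_c)\}|\le C/b$. Taylor's formula gives $|E\phi(\bar V_c)-\phi(E\bar V_c)|\le C/b$. The mean is thus at most $Cr/b$ in absolute value. \hfill$\square$

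\medskip
{\bf Result 2:} Suppose $\|\widetilde{\log p}\|\le r$. Let $u$ be $\cE$-measurable with $|u_i|\le2L$, and let $e$ be $0$ or $\varepsilon^t$. Then w.o.p.
\[
\frac1n\sum_{j\in D}\omega^0_j(u_j+e_j)=\frac1n\sum_{i\in I}\Big(u_i+\frac{A_ie_i}{p_i}\Big)+\Gamma_I(\log p,u)+S(u)+O(r^2).
\]

Proof: Condition on $\cE$, and let bars denote means over $I_c$. Note that $n^{-1}\sum_cn_c\operatorname{var}_{I_c}(p)\le\|\widetilde p\|^2\le r^2$. Since $\sum_{I_c}p_i(u_i-u_c^*)=0$, cell $c$ contributes $n_cu^*_c+Q_c/\bar A_c$ to the sum on the left, where
\[
Q_c=\sum_{i\in I_c}\{A_ie_i+(A_i-p_i)(u_i-u^*_c)\}.
\]
Expanding $\log p_i$ at $\bar p_c$ gives
\[
u^*_c-\bar u_c=\operatorname{cov}_{I_c}(p,u)/\bar p_c=\operatorname{cov}_{I_c}(\log p,u)+O\{\operatorname{var}_{I_c}(p)\}.
\]
This accounts for $n^{-1}\sum_Iu_i+\Gamma_I(\log p,u)$. Next, w.o.p.\ $|Q_c|\le Cb^{1/2}\log n$ and $|\bar A_c-\bar p_c|\le Cb^{-1/2}\log n$. Hence
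\[
\frac{Q_c}{\bar A_c}=\frac{Q_c}{\bar p_c}-\frac{U_c}{\bar p_c^2}+O\{b^{-1/2}(\log n)^3\},\qquad U_c=(\bar A_c-\bar p_c)Q_c .
\]
We sum over the at most $n/b$ cells and divide by $n$. The last term contributes $O\{n^{-3/5}(\log n)^3\}$. In the first term, replacing $1/\bar p_c$ by $1/p_i$ in each summand changes the total by a centered variable of sub-Gaussian norm at most $Cr/\sqrt n$.

The $U_c$ are independent with bounded subexponential norms, and
\[
EU_c=\frac1{n_c}\sum_{I_c}p_i(1-p_i)(u_i-u_c^*)=-\frac1{n_c}\sum_{I_c}p_i(p_i-\bar p_c)(u_i-u_c^*)=O\{\operatorname{sd}_{I_c}(p)\}.
\]
By Bernstein's inequality, they contribute $O\{r/b+(nb)^{-1/2}\log n\}$ w.o.p. Now apply \eqref{small}. \hfill$\square$

\medskip
{\bf Result 3:} Let $\cB$ be a nonempty, compact, convex, symmetric set. Let $R(z)$ be the element of $z-\Lambda\cB$ with the smallest norm \eqref{norm}. Then $R(-z)=-R(z)$, $\tn{R(z)}\le\tn z$, and
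\begin{align}
\tn{R(z+\beta)-R(z)}&\le C\Lambda^{-1/4}\tn z\qquad\text{for all }\beta\in\cB,\label{shift}\\
\tn{R(z)-R(z')}&\le C\tn{z-z'}^{1/4}(\tn z+\tn{z'})^{3/4}.\label{holder}
\end{align}

Proof: The norm is the $\ell_4$ norm of an injective linear image of $z$. Clarkson's inequality gives
\[
\tn{(x+y)/2}^4+\tn{(x-y)/2}^4\le(\tn x^4+\tn y^4)/2 .
\]
If $x$ has the smallest norm in a convex set containing $y$, it follows that
\begin{equation}\label{clark}
\tn{x-y}^4\le8(\tn y^4-\tn x^4).
\end{equation}
So $R(z)$ is unique. The first two claims follow because $\cB=-\cB$ and $0\in\cB$.

For $x\ge0$, let $\rho(x)$ be the distance from $z$ to $x\cB$. This function is convex, nonincreasing and nonnegative, with $\rho(0)=\tn z$. Therefore
\[
\rho(\Lambda-1)-\rho(\Lambda+1)\le2\tn z/(\Lambda+1).
\]
For $\beta\in\cB$, we have
\[
z-(\Lambda-1)\cB\ \subset\ z+\beta-\Lambda\cB\ \subset\ z-(\Lambda+1)\cB .
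\]
Thus $R(z+\beta)$ belongs to the last set and has norm at most $\rho(\Lambda-1)$. By \eqref{clark}, it is within $C\Lambda^{-1/4}\tn z$ of the smallest element of that set. The same holds for $\beta=0$, which proves \eqref{shift}.

Finally, let $\delta=\tn{z-z'}$. The point $y=R(z')+z-z'$ belongs to $z-\Lambda\cB$, and $\tn y\le\tn{R(z)}+2\delta$. By \eqref{clark}, $\tn{y-R(z)}^4\le C\delta(\tn z+\delta)^3$. Since $\tn{y-R(z')}=\delta$, this gives \eqref{holder}. \hfill$\square$

\medskip
{\bf Result 4:} Let $V_1,\dots,V_\nu\in\mathbb R^d$ be independent and centered, with the third absolute moments of their coordinates at most $C$. Then $\nu^{-1/2}\sum V_i$ can be coupled with a centered Gaussian vector so that their mean Euclidean distance is at most $Cd^{3/2}\nu^{-1/6}$.

Proof: This is Lindeberg's argument. Convolving a $1$-Lipschitz function with $\mathcal N(0,\sigma^2I_d)$ changes it by at most $\sigma\sqrt d$, and bounds its third directional derivatives by $C\sigma^{-2}$. Replace the $V_i$ one at a time by Gaussian vectors with the same covariances. The mean of the smoothed function changes by at most $C\sigma^{-2}d^{3/2}\nu^{-1/2}$. Take $\sigma=\nu^{-1/6}$ and apply Kantorovich duality. \hfill$\square$

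\medskip
We also record some properties of the norm. An increment of level $k$ is at most $2^{-k/8}\tn z$ in absolute value. Any interval of indices is a disjoint union of dyadic intervals, with at most two of each level. Hence
\begin{equation}\label{mod}
\max_t|z^t|\le C\tn z,\qquad|z^j-z^{j'}|\le C(|j-j'|/J)^{1/8}\tn z .
\end{equation}
Let $\Pi_kz$ agree with $z$ at $\star$ and at the multiples of $J/2^k$, and be linear in between. Its increments of level $k'>k$ are $2^{k-k'}$ times increments of level $k$. From \eqref{mod} and \eqref{norm},
\begin{equation}\label{interp}
\max_t|(z-\Pi_kz)^t|\le C2^{-k/8}\tn z,\qquad\tn{\Pi_kz}\le C2^{3k/8}\max_t|(\Pi_kz)^t| .
\end{equation}

\medskip
\noindent{\bf Proof of Theorem 1:} Write $S(m)=(S(m^t))_t$. Let $R$ be the map of Result 3 for the $\cE$-measurable set
\[
\cB=\{(\Gamma_I(h,m^t)+z^t)_t:\ h\in\cH^\varphi,\ \max_t|z^t|\le\lambda\}.
\]
The residual in Step 5 is $R(Z)$. Put $R_0=R(S(m))-E[R(S(m))\mid\cE]$. Let $\widehat\psi^t_{wg}$ be the mean of the observed or imputed values of $Y^t(w)$ in batch $g$, and let $\psi^t_w=EY^t(w)$.

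We prove three statements and then combine them. All remainders are uniform over batches, arms, halves and $t$.
\begin{enumerate}
\item Under (P), $\ n^{-1}\sum_D\omega_jY^t_j=n^{-1}\sum_I(\mu^t_i+A_i\varepsilon^t_i/p_i)+S(\mu^t-m^t)+R_0^t+O_p(\eta)$.
\item Under (O), $\ n^{-1}\sum_D\omega_jY^t_j=n^{-1}\sum_I(\mu^t_i+A_i\omega_i\varepsilon^t_i)+O_p(\eta)$. Under (O$^\star$), this holds for $t=\star$.
\item In each case, $\widehat\psi^t_{wg}-\psi^t_w=n^{-1/2}\Xi^t_{wg}+O_p(\eta)$. Given the training sample, the pairs $(\Xi_{0g},\Xi_{1g})$ are independent, identically distributed and centered, with $E\tn{\Xi_{wg}}^4\le C$ and $\operatorname{Var}(\Xi^\star_{1g}-\Xi^\star_{0g})\ge1/C$.
\end{enumerate}

{\bf Proof of \#1}

Fix covariates for which $\log p$ is captured, by $h^*\in\cH^\varphi$ say, and $\mu$ satisfies \eqref{shape}. We claim that w.o.p., for all $t$,
\begin{gather}
\sup_{h\in\cH^\varphi}\big\{|\Gamma_D(h,\mu^t)-\Gamma_I(h,\mu^t)|+|\Gamma_{D'}(h,Y^t)-\Gamma_I(h,\mu^t)|\big\}\le Cr^2,\label{e1}\\
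\sup_{h\in\cH^\Psi}|\Delta_{\omega^0}(h)|\le Cr^2.\label{e2}
\end{gather}
Let $\sigma$ be $\xi$, $\xi A$ or $(1-\xi)A$, according as $B$ is $I$, $D$ or $D'$. With bars now denoting means over whole cells,
\[
\Gamma_B(h,\mu^t)=\frac1n\sum_c\sum_{i\in c}h_i\sigma_i\frac{\bar\xi_c}{\bar\sigma_c}\Big(\mu^t_i-\frac{\overline{\sigma\mu^t}_c}{\bar\sigma_c}\Big).
\]
By Result 1, this is within $Cr^2$ of $(2n)^{-1}\sum_c|c|\operatorname{cov}_c(h,\mu^t)$. The covariance is taken under the uniform law on $c$ when $B=I$, and under weights proportional to $p_i$ otherwise. Since $\mu^t$ is bounded, these two covariances differ by at most $C\operatorname{sd}_c(h)\operatorname{sd}_c(p)$. The two sums therefore differ by at most $Cr^2$. Given the coins and treatments, \eqref{tal} applies to $\Gamma_{D'}(h,\varepsilon^t)$. This proves \eqref{e1}.

Result 1 also puts $\Delta_{\omega^0}(h)$ within $Cr^2$ of $(2n)^{-1}\sum_c\sum_{i\in c}h_i(p_i/\bar p_c-1)$. The Cauchy--Schwarz inequality gives \eqref{e2}.

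By \eqref{e1}, $\mu$ solves Step 4. So the chosen $m$ satisfies \eqref{surr}, and
\begin{equation}\label{same}
|\Gamma_I(h,\mu^t-m^t)|\le2\lambda\qquad\text{for all }h\in\cH^\varphi\text{ and all }t .
\end{equation}

We next check that Step 6 leaves $\omega^1$ unchanged. Its cell sums equal $n_c$. Since $|\kappa_j-\bar\kappa_c|\le1/(2L)$, its entries lie in $[1,2L]$. For $h\in\cH^\Psi$, we have
\[
\Delta_{\omega^1}(h)=\Delta_{\omega^0}(h)-\Gamma_D(\kappa,h)=O(\Lambda r^2)=o(\eta).
\]
Thus $\omega=\omega^1$, and
\begin{equation}\label{dec}
\frac1n\sum_D\omega_jY^t_j=\frac1n\sum_D\omega^0_j(Y^t_j-m^t_j)+\frac1n\sum_Im^t_i+Z^t-\Gamma_D(\kappa,Y^t).
\end{equation}

For bounded $u$, capture gives $\Gamma_I(\log p,u)=\Gamma_I(h^*,u)+O(r^2)$. By Result 2 and \eqref{same}, the first two terms on the right of \eqref{dec} add up to
\[
\frac1n\sum_I(\mu^t_i+A_i\varepsilon^t_i/p_i)+S(\mu^t-m^t)+O(\lambda).
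\]

The vector $\kappa$ does not use the outcomes in $I$, and $\|\kappa\|\le\Lambda r$. Hence $|\Gamma_D(\kappa,\varepsilon^t)|\le C\Lambda rn^{-1/2}\log n$ w.o.p. Also $|a_i-\kappa_i|\le4La_i^2$, so $|\Gamma_D(a-\kappa,\mu^t)|\le C\Lambda^2r^2=C\eta$. Applying \eqref{e1} and \eqref{same} to $a/\Lambda$, we obtain $\Gamma_D(\kappa,Y^t)=\Gamma_I(a,m^t)+O(\eta)$. The last two terms of \eqref{dec} therefore equal $R(Z)^t+O(\eta)$.

It remains to replace $R(Z)$ by $R_0$. For independent centered variables,
\begin{equation}\label{four}
E\Big(\sum V_i\Big)^4\le3\Big(\sum EV_i^2\Big)^2+\sum EV_i^4 .
\end{equation}
Let $u$ be an increment of $m$ of level $k$. By \eqref{shape}, $0\le u_i\le1$ and $\sum_c\sum_{I_c}(u_i-u^*_c)^2\le C\sum_Iu_i\le Cn2^{-k}$. Since $2^k\le n$, \eqref{four} gives $E[S(u)^4\mid\cE]\le C4^{-k}n^{-2}$. Similarly $E[S(m^\star)^4\mid\cE]\le Cn^{-2}$. Summing in \eqref{norm},
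\begin{equation}\label{Smom}
E[\tn{S(m)}^4\mid\cE]\le Cn^{-2},\qquad E[\tn{S(m)-\Pi_kS(m)}^4\mid\cE]\le C2^{-k/2}n^{-2}.
\end{equation}
In particular, the maximum of $\tn{S(m)}$ over the batches is $O_p(G^{1/4}n^{-1/2})$.

Result 2 gives $Z^t=\Gamma_I(h^*,m^t)+S(m^t)+O(r^2)$. Since $r^2=o(\lambda)$, it follows that $Z-S(m)\in\cB$. By \eqref{shift},
\[
\tn{R(Z)-R(S(m))}=O_p(G^{-1}n^{-1/2})=O_p(\eta).
\]

Now work given $\cE$, and choose $k$ with $2^k\asymp n^{1/20}$. Apply Result 4 to the $2^k+1$ coordinates that determine $\Pi_kS(m)$, and interpolate. By \eqref{interp} and \eqref{Smom}, we obtain a centered Gaussian vector $S'$ with
\[
E\tn{S(m)-S'}\le Cn^{-1/2}(2^{-k/8}+2^{2k}n^{-1/6})\le Cn^{-1/2-1/160}.
\]
Since $R$ is odd, $ER(S')=0$. Then \eqref{holder} and H\"older's inequality give
\[
\tn{E[R(S(m))\mid\cE]}\le Cn^{-1/2-1/640}=o(\eta).
\]
Together with \eqref{mod}, this proves \#1.

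\medskip
{\bf Proof of \#2}

For $j\in D_c$, put $\omega^*_j=1+\theta_co_j$, where $\theta_c=(n_c-|D_c|)/\sum_{D_c}o_j$. These weights have cell sums $n_c$. Since $E(A_io_i)=E(1-A_i)$, w.o.p.\ $\theta_c=1+o(1)$ in every cell, and then $1\le\omega^*_j\le2L$. Moreover,
\[
\Delta_{\omega^*}(h)=\frac1n\sum_c\sum_{i\in c}h_i\xi_i\{\theta_cA_io_i-(1-A_i)\}.
\]
Apply Result 1 to the two terms. Their centerings cancel, so $\sup_{\cH^\Psi}|\Delta_{\omega^*}|\le Cr^2\le\eta$ w.o.p.

Thus \eqref{bal} has a solution, and $\omega$ satisfies it. If $\mu^t$ is captured, then
\[
|\Delta_\omega(\mu^t)|=|\Delta_\omega(\widetilde{\mu^t})|\le\eta+2Lr^2 .
\]
This proves \#2.

\medskip
{\bf Proof of \#3}

Given the data and the coins, the mean of $\widehat\psi^t_{wg}$ is the sum over both halves of $n^{-1}\sum_D\omega_jY^t_j$. Let $\Omega^t$ be the deviation from this mean that comes from drawing the matches. Define $n^{-1/2}\Xi_{wg}$ as the sum over both halves of the explicit terms in \#1 or \#2, plus $\Omega-\psi_w$.

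Where the procedure fails, use $\omega_i=1$ and no draw term in this definition, and use $m=0$ if Step 4 is undefined. Failure does not depend on the batch outcomes, and its probability tends to zero by the proofs above. This gives the representation. The batches are independent and identically distributed by construction.

The vector $n^{-1/2}\Xi_{wg}$ is a sum of a bounded number of terms of the following kinds.
\begin{itemize}
\item The batch mean of $\mu_i-\psi_w$, which is a mean of independent centered vectors.
\item The vectors $S(\mu)$ and $S(m)$, whose summands are independent and centered given $\cE$.
\item Weighted sums of the errors in one half, with weights in $[1,2L]$. Their summands are independent and centered given $\cE$ and the treatments.
\item The term $\Omega$, whose summands are independent and centered given the data and coins.
\item The term $R_0$, which is centered given $\cE$. By Result 3 and \eqref{Smom}, $E\tn{R_0}^4\le Cn^{-2}$.
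\end{itemize}

Consider an increment of level $k$ in one of the first four kinds, multiplied by $n$. Its summands are bounded. Let $H$ be the corresponding interval of outcomes. The sum of the conditional variances is at most $C$ times
\[
n2^{-k}+\sum_i\Pr\{Y(w)\in H\mid X=X_i\}+\sum_iA_i1\{Y_i\in H\}.
\]
For $\Omega$, this uses that donor $j$ is drawn $M(\omega_j-1)\le2LM$ times on average. By \eqref{grid}, the displayed quantity has second moment at most $C(n2^{-k})^2$. So \eqref{four} bounds the fourth moment of the original increment by $C4^{-k}n^{-2}$. For the coordinate $\star$, \eqref{four} and Assumption A give $Cn^{-2}$. Summing in \eqref{norm} yields $E\tn{\Xi_{wg}}^4\le C$.

For the variance bound, let $U=n^{-1/2}\sum_i(2W_i-1)\varepsilon_i$, summed over the batch, so that $EU^2\le C$. The terms $S(\mu^\star-m^\star)$ and $R_0^\star$ are centered given $\cE$, so they are uncorrelated with the part of $U$ from the other half. They are functions of $\cE$ and the treatments, so they are also uncorrelated with the part from $I$. The mean of $\mu^\star$ and the term $\Omega^\star$ are uncorrelated with $U$ as well.

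In $\Xi^\star_{1g}-\Xi^\star_{0g}$, each $n^{-1/2}(2W_i-1)\varepsilon_i$ appears with a weight that is at least one and does not depend on $Y_i$. Therefore $E[(\Xi^\star_{1g}-\Xi^\star_{0g})U]\ge E\varepsilon^2\ge1/L$. The Cauchy--Schwarz inequality completes the proof of \#3.

\medskip
{\bf Combining \#1--\#3}

Let $\Xi_w=G^{-1/2}\sum_g\Xi_{wg}$. Applying \eqref{four} to each term of \eqref{norm} gives $E\tn{\Xi_w}^4\le C$. The pooled estimation error at index $t$ is $(Gn)^{-1/2}\Xi^t_w+O_p(\eta)$, and $Gn/N\to1$.

Every event $\{Y\le y\}$ lies between two consecutive grid events, say those indexed by $j$ and $j+1$. Monotonicity, \eqref{grid} and \eqref{mod} show that, uniformly in $y$,
\[
\widehat F_w(y)-F_w(y)=(Gn)^{-1/2}\Xi^j_w+O_p(\eta+J^{-1}+J^{-1/8}N^{-1/2}).
\]
Part (i) follows from \eqref{mod}. The increment statement in (ii) follows from \eqref{mod} and the lower bound in \eqref{grid}.

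For the Gaussian approximation, take $2^k\asymp G^{1/20}$. By \eqref{interp}, $\Xi_w-\Pi_k\Xi_w$ is uniformly $o_p(1)$. Apply Result 4 with $\nu=G$ to the $2(2^k+1)$ coordinates that determine $(\Pi_k\Xi_0,\Pi_k\Xi_1)$. The coupling error is $O(G^{3/40-1/6})=o(1)$, which proves (ii).

Let $\Theta_g=\Xi^\star_{1g}-\Xi^\star_{0g}$, and let $v\in[1/C,C]$ be its variance given the training sample. When $\eta=o(N^{-1/2})$, we have $\sqrt n(\widehat\tau_g-\tau)=\Theta_g+o_p(G^{-1/2})$ uniformly in $g$. Since $E\Theta_g^4\le C$, Lyapunov's theorem gives $(Gv)^{-1/2}\sum_g\Theta_g\to\mathcal N(0,1)$. Chebyshev's inequality gives $Gn\,\widehat{se}^{\,2}/v\to1$ in probability. This proves (iii).

If (P) and (O) both hold, then $|\Gamma_I(h,\mu^t)|\le r^2$ for $h\in\cH^\varphi$. By \eqref{e1}, $m=0$ solves Step 4, so $R_0=0$. Also $S(\mu^\star)=O(rn^{-1/2}\log n)$ w.o.p. The draws contribute variance $O\{1/(MN)\}$ to $\widehat\tau$. For $M\to\infty$, \#1 therefore gives
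\[
\widehat\tau=\operatorname*{ave}_i\Big\{\Psi_1(X_i)-\Psi_0(X_i)+\frac{W_i\varepsilon_i}{\varphi(X_i)}-\frac{(1-W_i)\varepsilon_i}{1-\varphi(X_i)}\Big\}+o_p(N^{-1/2}).
\]
The average omits only $o(N)$ units, and (iv) follows. \hfill$\square$

\section{Proofs of Theorem 2 and Corollary 1}

\noindent{\bf Proof of Theorem 2:} By passing to subsequences, we may assume that the same alternative holds for every $N$. Put $\delta_n^2=s\log(Pn)/n+n^{-2/3}$. By \eqref{eta}, $G\delta_n=o(r)$. We verify \eqref{width}, bound the errors of the fitted scores, and then verify capture.

\textit{Size of the class.} Fix at most $2n$ covariate points. For a given support of size $s$, the weak ordering of the values $x_i'\gamma$ is determined by the signs of at most $2n^2$ linear forms on $\mathbb R^s$. An arrangement of $q$ hyperplanes in $\mathbb R^s$ has at most $(2q+1)^s$ faces. So there are at most $P^s(4n^2+1)^s$ orderings in all.

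For each ordering, the value vectors of $\cF_s(L^2)$ form a polytope, and each vector is a difference of two bounded monotone sequences. Bounded monotone functions have $L_2$ entropy at most $C/x$ at scale $x$, under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). The class therefore has empirical entropy at most $C\{s\log(Pn)+1/x\}$. For $\delta\ge\delta_n$, its Dudley integral satisfies
\begin{equation}\label{dud}
\frac1{\sqrt n}\int_0^\delta\sqrt{s\log(Pn)+1/x}\,dx\le C\delta\delta_n .
\end{equation}
Centering within cells is a contraction, and taking a convex hull does not change the supremum in \eqref{width}. Dudley's inequality thus shows that the compact, convex, symmetric set \eqref{sets} satisfies \eqref{width}.

\textit{Errors of the scores.} Suppose $\Psi_w\in\cF_s(L)$. Pair the training units with those of one batch. By exchangeability, we may let a fair coin decide which member of each pair is used for training. Condition on all $2n$ covariates, and let $\|\cdot\|$ be their empirical norm for this step. Let $B_i$ indicate that unit $i$ is a training unit in arm $w$, so that $EB_i\ge1/(2L)$.

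For $h=\widehat\Psi_w-\Psi_w$, least squares gives $\sum B_ih_i^2\le2\sum B_i\varepsilon_ih_i$. Hence
\[
\frac{\|h\|^2}{2L}\le T(h):=\frac1{2n}\sum_i\{(EB_i-B_i)h_i^2+2B_i\varepsilon_ih_i\}.
\]
On the bounded class $\cF_s(L)-\Psi_w$, the process $T$ is centered and is a sum over independent pairs. Its increments have sub-Gaussian norm at most $C\|h-h'\|/\sqrt n$. By \eqref{dud}, $E\sup_{\|h\|\le\delta}T(h)\le C\delta\delta_n$ for $\delta\ge\delta_n$.

Apply Markov's inequality on the shells $2^kx\delta_n<\|h\|\le2^{k+1}x\delta_n$, $k\ge0$. This gives $\Pr(\|\widehat\Psi_w-\Psi_w\|>x\delta_n)\le C/x$ for $x\ge1$. The largest error over the batches is therefore $O_p(G\delta_n)=o_p(r)$. When $\varphi\in\cF_s(L)$, the same argument applies to $\widehat\varphi$, using all training units and the errors $W_i-\varphi(X_i)$.

\textit{Capture.} By \eqref{cells} and the preceding step, a correctly modeled score $u$ has $\|\widetilde u\|=o_p(r)$ in all batches. An $L$-Lipschitz transformation multiplies within-cell standard deviations by at most $L$, and does the same to the total variation of a link.

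If $\varphi\in\cF_s(L)$, we may take its link to have values in $[1/L,1-1/L]$. Then $\log p$ is an $L$-Lipschitz transformation of $\varphi$ and belongs to $\cF_s(L^2)$. So $\widetilde{\log p}$ lies in the set \eqref{sets} with probability tending to one, and (P) holds.

If $\Psi_0,\Psi_1\in\cF_s(L)$, the same reasoning gives (O$^\star$). With ties broken as in Step 1, $\mu^j$ is a convex combination of $\Pr\{Y(w)\le y\mid X\}$ and $\Pr\{Y(w)<y\mid X\}$ for some $y$. Under \eqref{prog}, it is an $L$-Lipschitz function of $\Psi_w$ with values in $[0,1]$, so (O) holds. Theorem 1 now gives all the claims. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary 1:} The sets \eqref{lin} are compact, convex and symmetric. Write $r_1=r^2\sqrt{n/\log P}$. Since $|\ell'|\le1$, the maximal inequality for $P$ Gaussian variables bounds the contribution of $v$ to the expectation in \eqref{width} by $Cr_1\sqrt{\log P/n}=Cr^2$. The centered term in $\theta$ lies on a line and has norm at most $r+Lr_1$. It contributes at most $(r+Lr_1)/\sqrt n\le Cr^2$. So \eqref{width} holds.

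For a correct model, take $\theta=1$ and $v=\gamma-\widehat\gamma$. Then $\sum_l|v_l|=o_p(r_1)$. By Markov's inequality, $\|Xv\|^2=O_p(Gs\log P/n)=o_p(r^2)$ in all batches. As above, \eqref{cells} shows that the centered version of $\ell(X'\gamma)$ has norm $o_p(r)$.

The Taylor remainder $e_i=\ell(X_i'\gamma)-u_i$ satisfies $|e_i|\le\min\{(X_i'v)^2,\,2|X_i'v|\}$. Hence $\|\widetilde u\|=o_p(r)$ and $\|\widetilde e\|_1=o_p(r^2)$. Thus $\ell(X'\gamma)$ is captured with probability tending to one. \hfill$\square$

\section{Proof of Theorem 3}

We use a mixture over sparse supports, as in Cai and Guo (2017). Replacing $s$ by $s-1$ if necessary, assume that $s$ is odd. Let $X$ be uniform on $\{-1,1\}^P$, and let the outcomes be binary with $\Psi_0=1/2$. Under the null law $Q_0$, take $\varphi=\Psi_1=1/2$, so that $\tau=0$.

Form $s$ disjoint blocks of $q=\lfloor P/s\rfloor$ coordinates. Our condition on $P$ gives $q/s\ge P^{1/6}$. Choose one coordinate $j_k$ uniformly from each block, and set
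\[
u(x)=a\operatorname{sign}\Big(\sum_kx_{j_k}\Big),\qquad a^2=\min\Big(\frac1{16},\frac{s\log P}{9N}\Big),\qquad\varphi=\frac{1+u}2,\qquad\Psi_1=\frac1{2(1+u)}.
\]
Each such law satisfies the hypotheses and has $\tau=a^2/\{2(1-a^2)\}\ge a^2/2$.

The likelihood ratio of one observation is $1$ when $(W,Y)=(1,1)$, is $1+2u$ when $(W,Y)=(1,0)$, and is $1-u$ when $W=0$. For two choices $u$ and $u'$, the product of the ratios has null mean $1+\frac32E[uu']$.

Suppose the two supports share $H$ coordinates. The majority function is symmetric and has mean zero. A fraction $\binom Hd/\binom sd\le H/s$ of its Fourier weight at each degree $d\ge1$ lies on the shared coordinates. So $0\le E[uu']\le a^2H/s$.

For independent supports, $H$ is binomial with parameters $s$ and $1/q$. The mixture $Q_1$ of the $N$-sample laws therefore satisfies
\[
E_{Q_0}\Big(\frac{dQ_1}{dQ_0}\Big)^2\le E\exp\Big(\frac{3Na^2H}{2s}\Big)\le\Big(1+\frac{P^{1/6}}q\Big)^s\le e .
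\]
Let $B=\{\check\tau\ge a^2/4\}$. Either $Q_0(B)\ge1/5$, or the Cauchy--Schwarz inequality gives $Q_1(B)\le\sqrt{e/5}<4/5$. In both cases, one of the laws has $|\check\tau-\tau|\ge a^2/4$ with probability at least $1/5$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84.

Antonelli, J., Cefalu, M., Palmer, N. and Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. \emph{Biometrics} 74. arXiv:1612.00424.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.

Bartholdi, J. J. and Platzman, L. K. (1983). A fast heuristic based on spacefilling curves for minimum-weight matching in the plane. \emph{Inform. Process. Lett.} 17.

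Belloni, A., Chernozhukov, V., Fern\'andez-Val, I. and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. \emph{Econometrica} 85.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of lasso and Dantzig selector. \emph{Ann. Statist.} 37.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Cheng, D., Chakrabortty, A., Ananthakrishnan, A. N. and Cai, T. (2020). Estimating average treatment effects with a double-index propensity score. \emph{Biometrics} 76.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

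Hansen, B. B. (2008). The prognostic analogue of the propensity score. \emph{Biometrika} 95.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28.

Leacy, F. P. and Stuart, E. A. (2014). On the joint use of propensity and prognostic scores in estimation of the average treatment effect on the treated: a simulation study. \emph{Stat. Med.} 33.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91.

Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70.

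Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.} 48.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Wang, Y. and Zubizarreta, J. R. (2019). Large sample properties of matching for balance. arXiv:1905.11386.

Yang, S. and Zhang, Y. (2020). Multiply robust matching estimators of average and quantile treatment effects. arXiv:2001.06049.

\endgroup
\end{document}
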